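# Model-Checking of Linear-Time Properties Based on Fuzzy Integrals and Smooth Means: A Fubini Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear-time model checking takes polynomial space for probability measures and for possibility measures. We ask which other ways of measuring uncertainty share this property. Each state of a finite system aggregates the values of its successors by a mean from a fixed finite set $\Gamma$. This induces a fuzzy measure on paths, and the problem is to compare the measures of two LTL properties exactly.

Suppose that each member of $\Gamma$ is a Choquet integral, a Sugeno integral or a smooth strictly increasing mean. If the members commute, as in Fubini's theorem, then $\Gamma$ is probability up to a change of scale, or is possibility or necessity at each level. The problem is then in PSPACE, provided the probabilities are rational. If they do not commute, the problem is 2EXPTIME-hard, even on one fixed system. For max-product (Shilkret) integrals of rational fuzzy measures, the same criterion separates PSPACE from EXPSPACE-hardness.

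**Index Terms**—Fuzzy measure, fuzzy integral, possibility measure, model checking, linear temporal logic, complexity dichotomy.

## I. Introduction

Model checking decides whether a finite system meets a specification, often written in linear temporal logic (LTL). For ordinary Kripke structures the problem is PSPACE-complete [1]. The probability of an LTL formula in a Markov chain can also be computed in polynomial space [2], [3]. The complexity rises to 2EXPTIME for games [4], for Markov decision processes [2], and for the qualitative analysis of interval decision processes [5]. These lower bounds use a player who is part of the model.

Uncertainty need not be additive. Li and Li [6] proposed a theory of model checking for fuzzy measures and developed its first case, possibility measures under max-min composition. They pointed to ease of computation as an advantage of these measures. The first question they left open concerns other compositions, such as max-product. Later work treated branching time [7] and generalized possibility and necessity measures [8]. To our knowledge, it has remained unknown which other non-additive measures keep the classical complexity.

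In this paper we answer this question for the principal fuzzy integrals and for smooth means. Fix a finite set $\Gamma$ of means, and let $MC(\Gamma)$ be the problem of comparing exactly the measures of two LTL properties in a structure built from $\Gamma$.

- Let $\Gamma$ be any mixture of Choquet integrals, Sugeno integrals and smooth means (Definition 1). If its members commute, then $MC(\Gamma)$ is in PSPACE, assuming rational weights in the probabilistic case. Otherwise it is 2EXPTIME-hard (Theorem 13).
- Let $\Gamma$ consist of max-product integrals of rational fuzzy measures. If its members commute, then $MC(\Gamma)$ is in PSPACE. Otherwise it is EXPSPACE-hard (Theorem 15).

By the hierarchy theorems, the hard cases are provably outside PSPACE. Within these classes, the efficient theories are therefore exactly those built from probability, possibility and necessity. The lower bounds concern exact comparison. We make no claim about approximation.

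The description of commuting means is essentially known. It is due to Aczél [9] for strictly increasing means and to Dubois, Fargier and Rico [10] for Sugeno integrals; see [11] for Choquet integrals. What is new is that every failure of commutation in these classes causes hardness.

A smooth mean supplies no player, so we encode a truth value by whether two numbers differ. Conjunction is obtained by comparing one draw with two successive draws. This device is related to the term condition of commutator theory [12] and to the study of circuits over finite non-associative algebras [13].

Section II defines the structures and their measures. Section III treats commuting means, and Section IV proves the dichotomy. Max-product composition is studied in Section V. An example and conclusions follow in Sections VI and VII.

## II. Kripke structures over means and their fuzzy measures

### A. Means and fuzzy integrals

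**Definition 1.** A *mean* is a continuous function $T:[0,1]^k\to[0,1]$ that is nondecreasing in each argument and satisfies $T(c,\dots,c)=c$. It is *smooth* if, after deleting the arguments on which it does not depend,

1. it is strictly increasing in each argument on the closed cube;
2. it is $C^2$, with positive first partial derivatives, on the open cube.

Expectations, power means with positive exponent and exponential means are smooth.

A *fuzzy measure* on $[k]=\{1,\dots,k\}$ is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu([k])=1$. Its Choquet, Sugeno and Shilkret integrals [14] are the means

$$Ch_\mu(x)=\int_0^1\mu\{i: x_i>t\}\,dt,$$

$$Su_\mu(x)=\max_{A\neq\emptyset}\Big(\mu(A)\wedge\min_{i\in A}x_i\Big),\qquad Sh_\mu(x)=\max_{A\neq\emptyset}\Big(\mu(A)\cdot\min_{i\in A}x_i\Big).$$

Each sends the indicator $1_A$ to $\mu(A)$. We call $\mu$ a *possibility measure* if $\mu(A)=\max_{i\in A}\mu\{i\}$ for all nonempty $A$.

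A measure is *Boolean* if it takes only the values 0 and 1. Its three integrals then coincide. A Boolean measure has *max type* if its integral is $\max_{i\in B}x_i$ for some $B$, and *min type* if it is $\min_{i\in B}x_i$. These are the Boolean possibility and necessity measures. Only Dirac measures, whose integrals are projections, have both types.

For $0\le\theta<1$, the *cut* $\mu^\theta$ is the Boolean measure with $\mu^\theta(A)=1$ iff $\mu(A)>\theta$. We have

$$Su_\mu(x)>\theta\iff \mu^\theta\{i:x_i>\theta\}=1.\tag{1}$$

**Lemma 1.** Let $\beta$ be a Boolean measure.

1. If $\beta$ is not of max type, there are disjoint sets $B_0,B_1$ of measure 0 whose union has measure 1. Placing $x$ on $B_0$, $y$ on $B_1$ and 0 elsewhere computes $x\wedge y$ on Boolean inputs.
2. If $\beta$ is not of min type, there are sets $A_0,A_1$ of measure 1 whose intersection has measure 0. Placing 1 on $A_0\cap A_1$, $x$ on $A_0\setminus A_1$, $y$ on $A_1\setminus A_0$ and 0 elsewhere computes $x\vee y$.

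*Proof.* The measure has max type iff its null sets are closed under union. It has min type iff its sets of measure 1 are closed under intersection. The substitutions are checked directly. ∎

Throughout, $\Gamma$ is a fixed nonempty finite set of means. A *term* is an expression built from variables and the constants 0 and 1 by members of $\Gamma$.

**Definition 2.** A *Kripke structure over $\Gamma$* is a tuple $M=(S,T,\delta,AP,L)$, where

1. $S$ is a finite set of states;
2. each state $s$ has a mean $T_s\in\Gamma$, of arity $k$ say, and a list $\delta(s)=(t_1,\dots,t_k)$ of successors, with repetitions allowed;
3. $L:S\to2^{AP}$ is a labeling by atomic propositions.

We write $T_sf=T_s(f(t_1),\dots,f(t_k))$. Taking all $t_i$ equal gives a deterministic step. An initial distribution can be represented by one extra state.

### B. The fuzzy measure induced by a structure

Paths follow the successor lists, and a *history* is a finite prefix of a path. The paths from a state form a compact space. For a history $h$, let $T_h$ be the mean at its last state.

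Let $E$ be a clopen set of paths. Membership in $E$ is decided by a prefix of some length $n$. For $|h|\ge n$, let $Fm_h(E)\in\{0,1\}$ record this decision. For shorter histories put

$$Fm_h(E)=T_h\big(t\mapsto Fm_{ht}(E)\big).\tag{2}$$

**Definition 3.** For a closed set $K$, let $Fm_h(K)$ be the infimum of $Fm_h$ over the clopen supersets of $K$. For an arbitrary set $E$, put

$$Fm_h(E)=\sup\{Fm_h(K):K\subseteq E,\ K\text{ closed}\}.$$

We write $Fm(s\models\varphi)$ for the measure $Fm_s$ of the paths satisfying $\varphi$.

By compactness, the measure of a closed set is the limit along any sequence of clopen sets decreasing to it. The same holds for open sets and increasing sequences. Hence (2) also holds for closed and open sets.

The definition contains the measure of [6] and its max-product variant.

**Proposition 2.** Let $\otimes$ be minimum or product, and suppose $T_sf=\max_t P(s,t)\otimes f(t)$ for all $s$. Then
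$$Fm_s(E)=\sup_{\pi\in E}\ \bigotimes_{i\ge0}P(\pi_i,\pi_{i+1}).$$

*Proof.* Let $w_n(\pi)$ combine the first $n$ weights of $\pi$, and let $K$ be closed and nonempty. The paths that agree with a member of $K$ for $n$ steps have measure $\max_Kw_n$, by (2). The $w_n$ are continuous and decrease with $n$. By compactness, $Fm_s(K)=\max_K\lim_n w_n$. Since singletons are closed, the formula follows. ∎

Approximating from outside gives the same measure on Borel sets. The proof adapts Martin's auxiliary game [15].

**Proposition 3.** For every Borel set $E$, $\;Fm_s(E)=\inf\{Fm_s(U):U\supseteq E,\ U\text{ open}\}$.

*Proof.* Fix $v_0\in(0,1)$ and play the following game from $(s,v_0)$. At $(h,v)$, player I chooses a $[0,1]$-valued function $f$ on the successors with $T_hf\ge v$. Player II chooses $t$ with $f(t)>0$, and play moves to $(ht,f(t))$. Player I wins if the path is in $E$. The game is determined, by Borel determinacy.

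Suppose I has a winning strategy. Let $V(h)$ be the current number on histories consistent with it, and 0 on the others. Then $V(h)\le T_hV(h\,\cdot)$. The consistent paths thus form a closed subset of $E$ of measure at least $v_0$.

Suppose II has a winning strategy $\tau$, and choose $W(s)\in(v_0,1)$. We extend $W$ to all histories. To each $h$ with $W(h)<1$ we attach a play consistent with $\tau$, ending in some $(h,v)$ with $v<W(h)$.

At such an $h$, let $u(t)$ be the infimum of $f(t)$ over the legal moves $f$ that $\tau$ answers by $t$. Put $u(t)=1$ if there is no such move. Then $T_hu\le v$. Otherwise $\max(u-\eta,0)$ would be legal for a small $\eta>0$, and the answer to it would contradict the definition of $u$.

Put $W(ht)=\min(1,u(t)+\eta)$, with $\eta>0$ so small that $T_hW(h\,\cdot)\le W(h)$. If $W(ht)<1$, extend the play by a move $f$ that is answered by $t$ and has $f(t)<W(ht)$. Once $W$ equals 1, it stays 1. The paths on which $W$ reaches 1 form an open superset of $E$ of measure at most $W(s)$.

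So for every $v_0$, either $Fm_s(E)\ge v_0$ or the infimum is at most $v_0$. Together with monotonicity, this proves the equality. ∎

### C. The model-checking problem

We use LTL with the operators $\bigcirc$ and $\mathsf U$, and the derived operator $\lozenge$.

**Definition 4.** An instance of $MC(\Gamma)$ consists of a structure over $\Gamma$, states $s,s'$ and LTL formulae $\varphi,\varphi'$. The question is whether
$$Fm(s\models\varphi)>Fm(s'\models\varphi').$$

This question depends only on the order of the values, so a change of scale does not affect it. Hardness refers to polynomial-time many-one reductions unless stated otherwise.

The next bound uses a result from recent preprints: turn-based stochastic parity games with rational probabilities can be solved exactly in quasipolynomial time ([16], through the reductions of [17]; see also [18]). Theorems 13 and 15 do not depend on it.

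**Theorem 4.** If $\Gamma$ consists of Choquet, Sugeno or Shilkret integrals of rational fuzzy measures, then $MC(\Gamma)$ is in 2EXPTIME.

*Proof.* Each integral is a maximum of minima of finitely many functions $c+\sum p_ix_i$, with nonnegative rational coefficients and $c+\sum p_i\le1$. For $Su$ and $Sh$ this is the definition. The Choquet integral is continuous and piecewise linear, and its pieces are expectations. Any continuous piecewise linear function on a cube is a maximum of minima of its pieces [19].

This defines a stochastic game. At each state a maximizer and a minimizer select one such function. Chance then moves to the $i$-th successor with probability $p_i$, to a winning sink with probability $c$, and otherwise to a losing sink. A play that avoids the sinks is won if it satisfies $\varphi$.

Let $K$ be a closed set of paths satisfying $\varphi$. Consider the process $Fm_h(K)$, with values 1 and 0 at the two sinks, stopped when it reaches 0. By (2), the maximizer can make it a submartingale. It then never reaches 0 with probability at least $Fm_s(K)$, and all such plays are won. Symmetrically, the minimizer can hold the winning probability to $Fm_s(U)$ for any open set $U$ containing the paths that satisfy $\varphi$. By Proposition 3, the game has value $Fm(s\models\varphi)$.

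The product with a deterministic parity automaton for $\varphi$ has doubly exponential size. A quasipolynomial function of this size is still doubly exponential. ∎

## III. Model checking for commuting means

**Definition 5.** The set $\Gamma$ *commutes* if, for all $T,T'\in\Gamma$ (possibly equal) and every matrix $(x_{ij})$ over $[0,1]$ of the matching size,
$$T\big(i\mapsto T'(j\mapsto x_{ij})\big)=T'\big(j\mapsto T(i\mapsto x_{ij})\big).$$

**Definition 6.** The set $\Gamma$ is *probabilistic* if there is one increasing homeomorphism $g$ of $[0,1]$ such that every $T\in\Gamma$ has the form
$$T(x)=g^{-1}\Big(\sum_i w^T_i\,g(x_i)\Big),\qquad w_i^T\ge0,\quad\sum_iw_i^T=1.$$
It is *levelwise possibilistic* if it consists of Sugeno integrals and, for each $\theta$, their cuts at $\theta$ all have max type or all have min type.

We use Aczél's theorem [9]: if a binary mean is strictly increasing in both arguments and commutes with itself, then it equals $g^{-1}(pg(x)+(1-p)g(y))$ for some increasing homeomorphism $g$ and some $0<p<1$.

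**Theorem 5.** Let each member of $\Gamma$ be smooth, a Choquet integral or a Sugeno integral. Then $\Gamma$ commutes iff it is probabilistic or levelwise possibilistic.

*Proof.* Sufficiency follows from the definitions and (1). Conversely, suppose $\Gamma$ commutes.

Let $Ch_\mu\in\Gamma$, with $a=\mu(A)\in(0,1)$ for some $A$. Apply commutation to the matrix whose rows are $f$ on $A$ and $f'$ outside $A$, where $f\ge f'$. This gives
$$Ch_\mu(af+(1-a)f')=a\,Ch_\mu(f)+(1-a)\,Ch_\mu(f').$$
For disjoint $B,C$, take $f=\frac12+\frac{1-a}{2}1_B$ and $f'=\frac a21_C$. We obtain $\mu(B\cup C)=\mu(B)+\mu(C)$. Thus each Choquet integral in $\Gamma$ is either an expectation, which is smooth, or Boolean, in which case it is a Sugeno integral.

Suppose some smooth member is not a projection. Put $x$ in one of its essential arguments and $y$ in the others, and apply Aczél's theorem. In the scale $g$, every $T\in\Gamma$ satisfies
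$$T(pu+(1-p)v)=pT(u)+(1-p)T(v).$$
By continuity $T$ is affine in this scale. So $\Gamma$ is probabilistic.

Otherwise all members are Sugeno integrals, and their cuts commute by (1). Suppose that at some level one cut is not of max type and one is not of min type. Take the sets of Lemma 1 and integrate the indicator of $(B_0\times A_0)\cup(B_1\times A_1)$. Integrating the second coordinate first gives 1. The other order gives 0, a contradiction. ∎

**Theorem 6.** If $\Gamma$ is probabilistic with rational weights, or is levelwise possibilistic, then $MC(\Gamma)$ is in PSPACE.

*Proof.* In the first case, $g\circ Fm_s$ agrees on clopen sets with the law of the Markov chain given by the weights. By inner regularity it agrees on all Borel sets. So it suffices to compare two probabilities. An LTL formula has an unambiguous Büchi automaton of exponential size, and the probability of such an automaton is computable in NC [3]. This gives polynomial space.

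In the second case, all values of $Fm$ lie in the finite set of values of the measures. The infima and suprema in Definition 3 are therefore attained. By (1), $Fm(s\models\varphi)>\theta$ iff $\varphi$ has measure 1 after every measure is replaced by its cut. For cuts of max type, this says that some path of an ordinary Kripke structure satisfies $\varphi$. For cuts of min type, it says that all paths do. A constant number of classical checks [1] thus determines both values. ∎

## IV. Model checking for non-commuting means

### A. A fixed game

In each round of the game $G$, the player Max either stops or plays a bit. If he plays a bit, the player Min answers with a bit. Let $\psi$ be an LTL formula, read on finite words over $\{0,1\}^2$. Max wins a play of $(G,\psi)$ if he stops and the word played satisfies $\psi$.

We regard $G$ as a fixed finite graph whose vertex sequences record the bits. It has one terminal vertex, *stop*. Every other vertex has an owner and two successors.

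The next lemma is a form of the standard encoding of [20], [4]. We include it because Section V needs its two variants.

**Lemma 7.** Fix an alternating Turing machine with binary choices that halts on all branches. Given an input and a unary number $n$ such that the machine uses at most $2^n$ cells, one can construct in polynomial time a formula $\psi$ such that Max wins $(G,\psi)$ iff the machine accepts. Moreover:

1. If the machine takes fewer than $2^n$ steps, we can arrange that all plays satisfying $\psi$ have the same number $D$ of moves. We can also construct $\psi_0$, satisfied only by plays of $D$ moves, such that Max wins $(G,\psi_0)$.
2. If the machine is deterministic, we can arrange the following. On acceptance, Max wins with a fixed sequence of bits. On rejection, Min wins while playing the bit 1 at most once.

*Proof.* Max spells a table in a fixed-length, self-synchronizing binary code. A table is a sequence of rows followed by an end marker. A row consists of a header and $2^n$ cells.

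The header carries a choice bit of Max. Min's answer to the last bit of the header is her choice bit. The machine leaves the configuration of this row according to the choice bit of its owner.

A cell lists its $n$-bit address, both choice bits, and the contents of its own and the two neighbouring tape positions. The machine state is stored with the scanned symbol. So each cell predicts the content of the cell with the same address in the next row. A cell is *wrong* if it contradicts the prediction from the preceding row. It is *marked* if Min answers its last bit by 1.

The formula $\psi$ has two parts. The first says that the word is a table, the addresses count correctly, the choice bits are copied, adjacent cells agree, the first row is initial and the last row is accepting. These conditions have LTL formulae of polynomial size.

The second part says that the first marked cell, if any, is not wrong. Let $mk$ hold at the beginning of marked cells. Before the first such position, $\neg mk\,\mathsf U\,(mk\wedge\chi)$ tests a property $\chi$ of the first marked cell. Hence a formula $check$ of polynomial size can say the following: if a cell begins here, exactly one header lies between it and the first marked cell, and their addresses agree, then its prediction is right. The second part is $\lozenge mk\to(check\,\mathsf U\,mk)$.

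If the machine accepts, Max writes the true computation and follows an accepting strategy. If it rejects, Min follows a rejecting strategy and marks the first wrong cell. An accepting table must then contain such a cell.

For (1), number the rows, require exactly $2^n$ of them, and let halting configurations repeat. Let $\psi_0$ check only the format and the counters. For (2), omit the choice bits. ∎

Alternating exponential space is 2EXPTIME, and alternating exponential time is EXPSPACE [21].

### B. Switching systems

Call a pair $(x,x')\in[0,1]^2$ *true* if $x>x'$, and *false* otherwise.

**Definition 7.** A *switching system* for $\Gamma$ consists of a closed set $Z\subseteq[0,1]^2$ containing $(0,0)$ and $(1,0)$, and two maps $Or,And:Z^2\to Z$, such that

1. both coordinates of each map are given by terms in the four input coordinates;
2. $Or$ returns a true pair iff at least one input is true, and $And$ does so iff both inputs are true.

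**Theorem 8.** If $\Gamma$ has a switching system, then $MC(\Gamma)$ is 2EXPTIME-hard. This holds for a fixed structure, fixed states and $\varphi=\varphi'$.

*Proof.* Take states $v^+$ and $v^-$ for every vertex $v$ of $G$, and two sinks $\mathbf 0$ and $\mathbf 1$. The states $stop^\pm$ are absorbing.

Let $v$ have successors $v_0,v_1$. Its *gate* is $Or$ if Max owns $v$, and $And$ otherwise. From $v^+$, step to the root of a copy of the syntax tree of the gate's first coordinate. From $v^-$, do the same for the second coordinate. The inner nodes are states carrying the corresponding means. The four variables lead to $v_0^+,v_0^-,v_1^+,v_1^-$, and the constants lead to the sinks. Label each state by its name.

A path determines a play of $G$ by keeping only the states $v^\pm$, up to the first *stop*, and forgetting the signs. Relativizing the temporal operators gives a formula $\tilde\psi$ of polynomial size that evaluates $\psi$ on this play. Put
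$$\varphi=\lozenge\mathbf 1\vee(\lozenge stop^+\wedge\tilde\psi).$$

Let $u$ be a finite play ending in $v$. After a history that spells $u$ and ends in $v^\pm$, the measure of $\varphi$ depends only on $u$ and the final sign. Let $z(u)$ be the pair of these two measures. The event $\varphi$ is open, so (2) gives
$$z(u)=gate\big(z(uv_0),z(uv_1)\big)\tag{3}$$
at nonterminal plays. At a terminal play, $z(u)=(1,0)$ if $\psi$ holds, and $z(u)=(0,0)$ otherwise.

Define $z_n$ by the same recursion, with value $(0,0)$ at nonterminal plays of $n$ moves. It measures the clopen event that $\varphi$ is fulfilled during the first $n$ moves. Hence $z_n(u)\to z(u)$. Every $z_n(u)$ is in the closed set $Z$, so $z(u)\in Z$.

If Max does not win from $u$, then every $z_n(u)$ is false, by backward induction. A limit of false pairs is false, so $z(u)$ is false.

If Max wins from $u$, then by König's lemma he wins within a bounded number of moves. Induction on this bound, using (3), shows that $z(u)$ is true.

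For the initial vertex $v$, Max therefore wins iff $Fm(v^+\models\varphi)>Fm(v^-\models\varphi)$. Apply Lemma 7. ∎

Most of our switching systems use $Z=\{(x,x'):x\ge x'\}$. If a binary term $m$ is strictly increasing in both variables, then
$$Or\big((x,x'),(y,y')\big)=\big(m(x,y),m(x',y')\big)$$
works on this set. For $And$, we then need terms $P,Q$ such that, whenever $x\ge x'$ and $y\ge y'$,

$$P\ge Q,\quad\text{with }P>Q\text{ iff }x>x'\text{ and }y>y'.\tag{4}$$

### C. Smooth means

**Lemma 9.** Suppose that a binary term $m$ is a mean and is strictly increasing in both variables. Then the set $C$ of values of variable-free terms is dense in $[0,1]$. Moreover, every nonempty open interval $J\subseteq[0,1]$ contains the range of a strictly increasing unary term.

*Proof.* The closure of $C$ contains 0 and 1 and is closed under $m$. A gap $(c,c')$ in it would contain $m(c,c')$, which is impossible.

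Now choose $c\in C\cap J$. The map $x\mapsto m(x,c)$ is strictly increasing, and its only fixed point is $c$. Its orbits from 0 and from 1 are monotone, so both converge to $c$. Some iterate therefore has its range in $J$. ∎

**Theorem 10.** A finite set $\Gamma$ of smooth means is probabilistic or has a switching system.

*Proof.* If all members are projections, $\Gamma$ is probabilistic. Otherwise, identifying arguments of one member gives a smooth binary mean $m$ that depends on both variables.

*Step 1: one draw against two draws.* Let $F(x,y)$ be built by members of $\Gamma$ from $x$, $y$ and constants in $C\cap(0,1)$. It is given by a term, and it is a $C^2$ map from $(0,1)^2$ to $(0,1)$. Put

$$P=m\big(F(x,y),F(x',y')\big),$$

$$Q=m\Big(m\big(F(x,y),F(x,y')\big),\ m\big(F(x',y),F(x',y')\big)\Big).$$

Since $m(c,c)=c$, the difference $\Delta(x,x',y,y')=P-Q$ vanishes when $x=x'$, and also when $y=y'$. Hence, inside the open cube,

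$$\Delta(x,x',y,y')=\int_{x'}^{x}\!\int_{y'}^{y}\Delta_{xy}(s,x',t,y')\,dt\,ds.\tag{5}$$

*Step 2: the mixed derivative.* We compute $\Delta_{xy}$ at a point with $x'=x$ and $y'=y$. Write $c=F(x,y)$, and evaluate the partial derivatives of $m$ at $(c,c)$. Put $p=m_1$. Then $m_2=1-p$ and $0<p<1$. The chain rule gives

$$P_{xy}=pF_{xy}+m_{11}F_xF_y,\qquad Q_{xy}=p^2F_{xy}+2p(m_{11}+m_{12})F_xF_y.$$

Define
$$\kappa(c)=\frac{m_{11}-2p(m_{11}+m_{12})}{p(1-p)}.$$
This is a continuous function on $(0,1)$, and it does not depend on $F$. Choose a $C^2$ function $g$ on $(0,1)$ with $g'>0$ and $g''=\kappa g'$. Then

$$\Delta_{xy}=p(1-p)\big(F_{xy}+\kappa(F)F_xF_y\big)=\frac{p(1-p)}{g'(F)}\,(g\circ F)_{xy}.\tag{6}$$

*Step 3: a nonzero derivative gives conjunction.* Suppose that $(g\circ F)_{xy}(x_0,y_0)\ne0$ for some $F$ and some interior point. By (6) and continuity, there are open intervals $J\ni x_0$ and $J'\ni y_0$ such that $\Delta_{xy}$ has a constant nonzero sign for $x,x'\in J$ and $y,y'\in J'$. Exchange $P$ and $Q$ if this sign is negative.

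By Lemma 9, we can pass $x,x'$ through a strictly increasing term with range in $J$, and $y,y'$ through one with range in $J'$. By (5), the resulting terms satisfy (4). So $\Gamma$ has a switching system.

*Step 4: vanishing derivatives give probability.* Suppose instead that $(g\circ F)_{xy}\equiv0$ for every $F$. Let $H$ be a term without constants. A mixed derivative of $g\circ H$ in two distinct variables vanishes when the other variables lie in $C\cap(0,1)$. By density it vanishes throughout the open cube.

Now change the scale by $g$, in both arguments and values. Every term without constants becomes a sum of functions of one variable each. In particular,
$$T(u)=\sum_if_i(u_i)\quad(T\in\Gamma),\qquad m(u,v)=\alpha(u)+\beta(v),$$
with $\alpha',\beta'>0$.

Substitute $m(u,v)$ for the $i$-th argument of $T$, with $u,v$ new variables. The mixed derivative of this term is $f_i''(m(u,v))\,\alpha'(u)\beta'(v)$, and it must vanish. Taking $u=v$ shows that $f_i''\equiv0$. Thus $T$ is affine in the new scale. Being a mean, it is a weighted average.

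Finally, $g$ is bounded. If $g(0^+)=-\infty$, then in the original scale $m(0,y)=0$ for all $y\in(0,1)$, by continuity. This contradicts strict monotonicity. The endpoint 1 is symmetric. After an affine normalization, $g$ extends to a homeomorphism of $[0,1]$, and the formulae extend by continuity. So $\Gamma$ is probabilistic. ∎

### D. Choquet and Sugeno integrals

**Lemma 11.** If $Ch_\mu\in\Gamma$ and $\mu$ is neither additive nor Boolean, then $\Gamma$ has a switching system.

*Proof.* Choose $A$ with $a=\mu(A)\in(0,1)$, and put $c=a(1-a)$. Let $R(x,y)$ integrate $x$ on $A$ and $y$ elsewhere. Then $R(x,y)=ax+(1-a)y$ for $x\ge y$. Since $R(1,x)\ge a\ge R(y,0)$, we have
$$m(x,y):=R\big(R(1,x),R(y,0)\big)=a^2+c(x+y).$$
This term is strictly increasing in both variables.

Choose disjoint $B,B'$ with $d=\mu(B\cup B')-\mu(B)-\mu(B')\ne0$. Let $K(p,q,r)$ integrate $p$ on $B$, $q$ on $B'$ and $r$ elsewhere. For $p,q\ge r$,
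$$K(p,q,r)=r+\mu(B)(p-r)+\mu(B')(q-r)+d\min(p-r,q-r).$$

Substitute $p=m(x,y')$, $q=m(x',y)$ and $r=m(x',y')$, and put
$$P=m\big(K(p,q,r),r\big),\qquad Q=m\big(K(p,r,r),K(r,q,r)\big).$$
For $x\ge x'$ and $y\ge y'$ we obtain
$$P-Q=c^2d\,\min(x-x',y-y').\tag{7}$$
This gives (4), after exchanging $P$ and $Q$ if $d<0$. ∎

**Lemma 12.** The set $\Gamma$ has a switching system in each of the following cases.

1. It consists of Sugeno integrals and is not levelwise possibilistic.
2. It contains a smooth mean and a Sugeno integral, neither of which is a projection.

*Proof.* (1) At some level $\theta$, one cut is not of max type and one is not of min type. We may take $\theta$ to be a value of one of the measures, and hence the value of a variable-free term. Put
$$Z=\{(0,0),(1,0)\}\cup([0,1]\times\{\theta\}).$$
A pair in $Z$ is true iff its first coordinate exceeds $\theta$. Lemma 1 and equation (1) give the first coordinates of $Or$ and $And$. Their second coordinates are the constant $\theta$.

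(2) Let $\mu$ be the measure of the Sugeno integral. Its cuts decrease with the level. If all were Dirac, they would coincide and $\mu$ would be Dirac. So there are consecutive values $\theta<\theta'$ of $\mu$ such that $\mu^\theta$ is not Dirac.

The cut is the same at all levels in $[\theta,\theta')$. By Lemma 1 and equation (1), some binary term equals $\max$, or equals $\min$, on $(\theta,\theta')^2$. The smooth mean and Lemma 9 give a term $F(x,y)$, strictly increasing in both variables, with range in $(\theta,\theta')$. One of the pairs
$$\big(F(x,y),\ \max\{F(x,y'),F(x',y)\}\big),\qquad\big(\min\{F(x,y'),F(x',y)\},\ F(x',y')\big)$$
is therefore given by terms. Both satisfy (4). ∎

### E. The dichotomy

**Theorem 13.** Let $\Gamma$ be a finite set of means, each of which is smooth, a Choquet integral or a Sugeno integral.

1. If $\Gamma$ commutes, then it is probabilistic or levelwise possibilistic. Assuming rational weights in the probabilistic case, $MC(\Gamma)$ is in PSPACE.
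2. If $\Gamma$ does not commute, then $MC(\Gamma)$ is 2EXPTIME-hard, even for a fixed structure.

*Proof.* Part (1) is Theorems 5 and 6.

In part (2), $\Gamma$ is neither probabilistic nor levelwise possibilistic. By Theorem 8, it suffices to find a switching system. If Lemma 11 does not apply, every member is smooth or a Sugeno integral. If all are smooth, use Theorem 10. If all are Sugeno integrals, use Lemma 12(1). Otherwise Lemma 12(2) applies, because projections belong to both classes. ∎

The same boundary appears for reachability, at a lower level of complexity.

**Corollary 14.** Let $\Gamma$ be as in Theorem 13, and restrict both formulae to $\lozenge B$, where $B$ is a set of states. If $\Gamma$ commutes, with rational weights in the probabilistic case, the problem is in NC. If $\Gamma$ does not commute, it is P-hard under logarithmic-space reductions.

*Proof.* In the first case, the proof of Theorem 6 reduces the problem to graph searches and linear systems. In the second case, apply the construction of Theorem 8 to a monotone circuit in place of $G$. Represent true inputs by $(\mathbf 1,\mathbf 0)$ and false inputs by $(\mathbf 0,\mathbf 0)$, and take $B=\{\mathbf 1\}$. The pair at the output is true iff the circuit has value 1. Deciding this is P-hard [22]. ∎

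## V. Max-product composition

For a possibility measure, the Shilkret integral is the max-product composition suggested in [6]. We now allow arbitrary fuzzy measures.

**Theorem 15.** Let $\Gamma$ be a finite set of Shilkret integrals of rational fuzzy measures. The following are equivalent.

(a) $\Gamma$ commutes.

(b) All the measures are possibility measures, or all are Boolean of min type.

(c) $MC(\Gamma)$ is in PSPACE.

If these conditions fail, $MC(\Gamma)$ is EXPSPACE-hard, even for a fixed structure.

*Proof.* Suppose that one of the measures, $\mu$, is not a possibility measure. Choose a minimal nonempty set $A$ with $b=\mu(A)>\max_{i\in A}\mu\{i\}$. Every proper subset of $A$ has measure less than $b$. Place $x$ on one element of $A$, $y$ on the rest of $A$, and 0 elsewhere. This gives a term

$$N(x,y)=\max\{b_1x,\ b_2y,\ b\min(x,y)\},\qquad b_1,b_2<b.\tag{8}$$

*(a) is equivalent to (b).* Condition (b) clearly implies (a). Conversely, suppose that $\Gamma$ commutes and has a measure $\mu$ as above. Suppose some measure $\nu$ of $\Gamma$ has a value $c=\nu(B)\in(0,1)$. Commutation, applied to the rows $1_B$, the constant $c$ and the constant 0, gives
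$$bc=N(c,c)=Sh_\nu\big(N(1_B,c)\big)=\max\{b_1c,\ b_2c,\ bc^2\}<bc.$$
So all measures are Boolean. Since $\mu$ is not of max type, Theorem 5 shows that all have min type.

*(b) implies (c).* The min-type case is covered by Theorem 6. For possibility measures we use Proposition 2.

A path of positive weight has only finitely many factors below 1. Form the product of the structure with a nondeterministic Büchi automaton for $\varphi$, as in [6]. Removing cycles shows that a positive optimum is attained by a simple path followed by an accepting path of weight 1.

The optimum is thus $\prod_jv_j^{n_j}$, where the $v_j$ are fixed rationals and the $n_j$ have polynomially many bits. The exponent vectors that occur can be recognized in polynomial space by guessing the path. Comparing two such products amounts to iterated multiplication and comparison of integers of exponential length. These operations are in NC, so here they take polynomial space.

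*Failure of (b) implies EXPSPACE-hardness.* This also gives (c) ⇒ (b), by the space hierarchy theorem. Let $a$ be the largest value below 1 taken by the measures. Call the cuts at $a$ the *cores*. There are three cases.

*Case 1: the cores are neither all of max type nor all of min type.* The set $Y=[0,a]\cup\{1\}$ is closed under the members of $\Gamma$. On inputs from $Y$, an integral equals 1 iff the core gives measure 1 to the set of inputs equal to 1. Lemma 1 then gives a switching system on
$$\{(0,0),(1,0)\}\cup(Y\times\{a\}),$$
with the constant $a$ as second coordinate of both gates. By Theorem 8 the problem is even 2EXPTIME-hard.

*Case 2: all cores have max type.* Since (b) fails, we have $\mu$, $A$ and $N$ as in (8). Some $i$ has $\mu\{i\}=1$, and $i\notin A$. Place $N(x,x)=bx$ at $i$, $y$ on $A$, and 0 elsewhere. This gives the term $O(x,y)=b\max(x,y)$.

Build a structure from $G$ as in Theorem 8, but with one copy of each vertex. Use $O$ at Max's vertices and $N$ at Min's. Take $\psi$ and $D$ from Lemma 7(1).

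After $j\le D$ moves, the measure of $\lozenge stop\wedge\tilde\psi$ is at most $b^{D-j}$, with equality iff Max wins from there. This follows by backward induction. Indeed, for $0\le x,y\le t$ and $t>0$, both gates are at most $bt$. The gate $O$ attains $bt$ iff one input equals $t$, and $N$ attains it iff both do.

The corresponding formula for $\psi_0$ has measure exactly $b^D$. Comparing the two measures decides a problem complete for alternating exponential time, which is EXPSPACE.

*Case 3: all cores have min type, and one is not Dirac.* Since (b) fails, $a>0$.

Choose $\mu$ whose core is the minimum over a set $B$ with $|B|\ge2$. Label its outcomes by bits so that both bits occur in $B$. Choose $\nu$ and $A$ with $\nu(A)=a$. The least set of $\nu$-measure 1 has an element $i\notin A$. Label $i$ by 0 and all other outcomes of $\nu$ by 1.

The structure repeats a cycle of three applications of $\mu$ and one of $\nu$, displaying the labels. Each cycle encodes a round of $G$. Max's bit is the majority of the first three labels, and Min's bit is the fourth.

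Take $\psi$ from Lemma 7(2) for a deterministic exponential-space machine. Let $\chi$ say that an end marker occurs, that the word up to the first one satisfies $\psi$, and that at most one of Min's bits in this word is 1. The event $\neg\chi$ is closed.

By (2), the measure of a clopen event is the value of a finite game. At each step a *chooser* names a nonempty set of outcomes, and an *opponent* selects one of them. The payoff is the indicator of the event times the product of the measures of the named sets. Call a move *paid* if its set has measure below 1, and hence at most $a$.

Suppose the machine accepts. On unpaid moves, the opponent writes each bit of Max's winning sequence three times and selects $i$ at $\nu$. One paid move cannot change a majority, and it creates at most one 1 among Min's bits. So $\chi$ is fulfilled when the table ends, unless two moves have been paid. Hence $Fm(\neg\chi)\le a^2$.

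Suppose the machine rejects. The chooser names sets of measure 1, except that he names $A$ at the moment, if any, when Min's winning strategy calls for the bit 1. An accepting table in the correct format then has its first wrong cell marked. Either $\psi$ fails, or there is a second 1 among Min's bits. So $\chi$ fails on every play, and $Fm(\neg\chi)\ge a$.

The number $a$ is the measure of a one-step event at an extra state carrying $\nu$. The machine accepts iff $a>Fm(\neg\chi)$. ∎

## VI. An illustrative example

The treatment model of [6] has the states *poor*, *fair* and *excellent*. Its three possibility distributions are the rows of

$$\begin{pmatrix}0.5&1&0.5\\0.2&0.5&1\\0.2&1&1\end{pmatrix}.$$

Consider all structures built from these three measures. Their Sugeno integrals commute, and so do their Shilkret integrals. Model checking is in PSPACE under either composition.

Now use the Choquet integral. In the first row, the sets $\{poor\}$ and $\{excellent\}$ and their union all have measure $0.5$. Lemma 11 applies with $c=1/4$ and $d=-1/2$, and (7) becomes
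$$Q-P=\tfrac1{32}\min(x-x',y-y').$$
By Theorems 4 and 13, the problem is now 2EXPTIME-complete.

The table compares these measures with two additive ones.

| Measures | Sugeno | Shilkret | Choquet |
|---|---|---|---|
| Treatment model | in PSPACE | in PSPACE | 2EXPTIME-complete |
| Uniform on two outcomes | in PSPACE | EXPSPACE-hard | in PSPACE |
| Uniform on three outcomes | 2EXPTIME-complete | EXPSPACE-hard | in PSPACE |

For two outcomes, the cuts have max type below $1/2$ and min type from $1/2$ on. For three outcomes, the cut at $1/3$ is the majority function, which has neither type.

Finally, let $m(x,y)=(x+y)/2$ and $F(x,y)=\sqrt{(x^2+y^2)/2}$. Each mean alone is probabilistic, so each alone gives a problem in PSPACE. For the pair, the terms of Theorem 10 satisfy
$$P-Q=\tfrac14\big(F(x,y)-F(x,y')-F(x',y)+F(x',y')\big),$$
and $F_{xy}=-xy/(4F^3)<0$ on the open square. Allowing both means in one structure therefore makes the problem 2EXPTIME-hard.

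## VII. Conclusions

We defined a fuzzy measure on paths for arbitrary continuous means and studied the exact comparison of LTL properties. For mixtures of Choquet integrals, Sugeno integrals and smooth means, and separately for max-product integrals, the problem is in PSPACE precisely when the order of integration can be exchanged. The upper bounds assume rational weights, or rational measures in the max-product case. The computational advantage of possibility measures observed in [6] is thus an instance of Fubini's theorem. It survives max-product composition and, unless the measures are Boolean, is lost under the Choquet integral.

Several questions remain.

- The two values in our reductions may be extremely close. What does approximation cost for non-commuting smooth means?
- For non-commuting smooth means we give no upper bound. What is the exact complexity when they are semialgebraic?
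- In Cases 2 and 3 of Theorem 15, the complexity lies between EXPSPACE and 2EXPTIME. Where exactly does it fall?
- Theorem 10 uses two derivatives. How far can this assumption be weakened?
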